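# Keeping the Links: Learning DAG Languages from a Representative Sample and Membership Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Besombes and Marion showed that a regular tree language can be learned in polynomial time from membership queries and a positive sample that uses every transition. They apply this to XML documents after discarding the links. We ask whether the links can be kept.

We give a polynomial algorithm that learns every deterministic regular language of directed acyclic graphs (DAGs) in the same paradigm. These languages may have unbounded treewidth. Cyclic links are allowed too, provided the flow of information is not circular. The algorithm asks at most $5n^2$ queries on a sample with $n$ edges, and this order is optimal even for automata of size $O(\log n)$. It also yields a polynomial learner with membership and equivalence queries.

Exponentially many queries are needed if the sample covers only the states, if the graphs must have a single root, or if circular flow is admitted.

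## 1 Introduction

### 1.1 Some motivations

In the paradigm of Besombes and Marion [5], a learner receives correct trees that exhibit every rule of an unknown automaton. It recombines their parts and asks whether the results are correct. The authors have two applications in mind, sentences and XML documents.

In both, the tree is a simplification. A pronoun refers to a noun phrase, two verbs share an argument, and one element of a document points to another. Besombes and Marion explicitly leave out the links of a document [5, Sect. 1.4]. Does learning remain possible when the links are kept, and when correctness depends on them?

### 1.2 A mathematical model

DAG automata are a standard finite-state model for such structures. They go back to Kamimura and Slutzki [12] and are used for semantic graphs [8]. We follow the version of Blum and Drewes [7]. A run puts a state on each edge, and in a deterministic automaton the states entering a vertex determine the states leaving it.

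Learning algorithms for trees rest on one experiment: remove a subtree, put another in its place, and ask. This experiment is no longer available. Cutting an edge need not separate a DAG, so the part that we wish to replace cannot be thrown away. Its loose edge must be attached somewhere, and a negative answer does not say which attachment failed. Two edges with the same state can then behave differently (Example 2). Moreover, a vertex may have several outputs, and a change at one output may compensate for a change at another.

We deal with the first difficulty by passing the loose edge along a ring of copies of the sample, in which every connection but one is known to be correct. We deal with the second by sending each output of a vertex into a separate copy.

### 1.3 The results

Let $n$ be the number of edges in the sample.

- Deterministic regular DAG languages are identifiable in polynomial time from a representative sample and at most $5n^2$ membership queries (Theorem 1). No bound on the degree or the treewidth is assumed. The result extends to cyclic graphs whose flow of information is non-circular.
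- An automaton with $m$ states and $r$ rules is also learnable in polynomial time from membership queries and at most $r+m+1$ equivalence queries (Theorem 2).
- In the first setting, $\Omega(n^2)$ queries are necessary, even over a fixed alphabet and for automata with $O(\log n)$ rules (Theorem 3).
- Each of three natural changes to that setting forces $2^{\Omega(n)}$ queries (Theorem 4).

We know of no earlier polynomial learner for this class in either paradigm.

### 1.4 A web application

Consider a server that validates a site, that is, a set of documents with links between them. Suppose that it computes finitely many types deterministically along the tree edges and the links, without circular dependencies. Given valid sites that exercise every rule, our learner copies them, redirects edges between the copies, and recovers the schema from the server's verdicts. Submitting several linked documents at once is essential, since Theorem 4 rules out efficient learning from single-rooted graphs.

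### 1.5 Related works

**Learning from positive examples and membership queries.** The paradigm is due to Angluin [1]. For words over a fixed alphabet, her algorithm uses $O(mn)$ queries and needs only a sample that reaches every live state. The tree algorithm of [5] comes with a bound of $O(mn^2)$ queries. Kasprzik [13] revisits it and treats residual tree automata. We keep the outer loop of [5], which refines an observation table [2] until it is consistent. What is new is the way the table is defined, filled and refined. For graphs, Shoudai et al. [16] learn languages of clause systems with fixed interfaces, in the limit, from positive data and membership queries.

**Other paradigms.** With equivalence queries one can learn tree languages [9], the languages of order-preserving DAG grammars [6], and languages of series-parallel pomsets [11]. These methods rely on a decomposition of each example into a term. In [14], DAGs serve as compressed trees. The strictly $k$-testable DAG languages are learnable from positive data alone [10]. Our treatment of counterexamples adapts the idea of Rivest and Schapire [15] of locating a change of answer along a sequence of hybrids.

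**DAG automata.** Exchanging edges between copies of accepted DAGs is the basic tool of Blum and Drewes [7]. They study a given automaton, and prove in particular that deterministic automata have unique minimal forms, computable in polynomial time. The restriction to one root is known to change the theory considerably [4].

## 2 Regular DAG languages

An *alphabet* is a finite set of symbols. Each symbol $f$ has a rank $(k,l)\ne(0,0)$, meaning $k$ inputs and $l$ outputs. It also has a set $D_f\subseteq\{1,\dots,k\}\times\{1,\dots,l\}$, where $(i,j)\in D_f$ means that output $j$ may depend on input $i$. In the *DAG case*, every $D_f$ contains all pairs.

A *graph* has finitely many vertices, labelled by symbols. Each edge goes from an output of a vertex, its *tail*, to an input of a vertex, its *head*. Every input and every output belongs to exactly one edge. The *size* of a graph is its number of edges.

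In an *open graph*, an edge may lack a tail, a head, or both. An edge without a tail is an *entry*, and an edge without a head is an *exit*. *Cutting* an edge replaces it by an exit with the same tail and an entry with the same head. *Joining* an exit to an entry merges them into one edge.

We write $e\prec e'$ if $e$ is the $i$-th input and $e'$ the $j$-th output of a vertex labelled $f$, with $(i,j)\in D_f$. A graph or open graph is *non-circular* if $\prec$ has no cycle. In the DAG case this means acyclic. Smaller sets $D_f$ permit directed cycles, as in non-circular attribute grammars.

An *automaton* $\mathcal A$ has finitely many states and a set of rules
$$f(p_1,\dots,p_k)\to(q_1,\dots,q_l).$$
We omit the arrow when $l=0$. A *run* on a graph or open graph assigns states to the edges so that every vertex matches a rule. A graph is *accepted* if it has a run. The language $\mathcal L_{\mathcal A}$ consists of the accepted graphs that are non-empty, connected and non-circular.

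The automaton is *deterministic* if, for every $f$ and $j$, two $f$-rules that agree on all inputs $i$ with $(i,j)\in D_f$ also agree on output $j$. Its language is then called *deterministic regular*.

In the DAG case these are the top-down deterministic automata of [7], a label with several ranks being counted as several symbols. The bottom-up deterministic ones are obtained by reversing all edges. Regular tree languages are a special case: direct the edges towards the root and add a final vertex of rank $(1,0)$.

**Example 1.** Take indices modulo 3, symbols $a_i$ of rank $(0,2)$, symbols $t_i$ of rank $(2,0)$, and the rules
$$a_i\to(p_i,\tau_i),\qquad t_i(p_i,\tau_i),\qquad t_i(p_{i+1},\tau_i).$$
The second outputs pair each vertex $a_i$ with a vertex $t_i$. The first output of $a_i$ may enter a vertex $t_i$ or a vertex $t_{i-1}$.

**Lemma 1.** *Let $e$ be an edge of a non-circular open graph. If two runs of a deterministic automaton agree on all entries $x$ with $x\prec^* e$, then they agree on $e$.*

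*Proof.* We use induction along $\prec$. Either $e$ is an entry, or its state is determined by the states of the edges $e'\prec e$. ∎

## 3 Learning regular DAG languages

### 3.1 The learning paradigm

The target is $\mathcal L=\mathcal L_{\mathcal A}$, where $\mathcal A$ is an unknown deterministic automaton with $m$ states. The learner knows the alphabet, including the sets $D_f$, and receives a finite sample $\mathcal E\subseteq\mathcal L$. It may ask whether a connected non-circular graph belongs to $\mathcal L$. It must halt with an automaton for $\mathcal L$.

Let $S$ be the disjoint union of the graphs in $\mathcal E$, let $n$ be its size, and let $\rho$ be its unique run. The learner does not see $\rho$. Let $d\le 2n$ be the largest value of $k+l$ among the symbols of $S$.

### 3.2 Probes

The obvious experiment is to exchange the heads of two edges. Its outcome is not a function of their states.

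**Example 2.** For the automaton of Example 1, take a sample of four graphs. Three of them consist of one $a_i$ and one $t_i$, and we call the first output edge $x_i$. The fourth has one vertex of each of the six labels, and the first output $x_i'$ of $a_i$ enters $t_{i-1}$.

Both $x_1$ and $x_1'$ carry $p_1$. Exchanging $x_0$ with $x_1'$ gives an accepted graph. Exchanging $x_0$ with $x_1$ does not, because the displaced state $p_0$ now enters $t_1$.

A *probe* is an open graph obtained by cutting one edge $e$ of an accepted non-circular graph, which need not be connected. Its *type* is $\langle p\mid X\rangle$, where $p$ is the state of $e$ before the cut, and $X$ is the set of states that runs of the probe give to its entry. Thus $p\in X$.

No $\prec$-path leads from the entry of a probe to its exit. By Lemma 1, every run therefore gives $p$ to the exit. The learner handles probes without knowing their types. Each use of a probe below takes a fresh copy.

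**Lemma 2.** *Let $P$ be a non-circular open graph, possibly empty. Let $G$ be obtained from $P$ and some probes by joining exits to entries, so that every join involves a probe. Then $G$ is non-circular.*

*Assign states to the edges of $P$ and to the entries and exits of the probes, giving equal states to joined edges. This assignment extends to a run of $G$ if and only if it is a run on $P$ and each probe, of type $\langle p\mid X\rangle$, has $p$ on its exit and a state of $X$ on its entry.*

*Proof.* Every edge of $G$ between two vertices of $P$ is an edge of $P$. A $\prec$-cycle must therefore meet a probe. It cannot stay on the inner edges of that probe, so it crosses the probe from entry to exit, which is impossible. The second statement follows from the definition of the type, since the runs inside different probes can be chosen independently. ∎

The *ring* of probes $K_1,\dots,K_s$ is obtained by joining the exit of each $K_i$ to the entry of $K_{i+1}$, with indices modulo $s$. The edge from $K_s$ to $K_1$ is its *closing edge*.

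**Lemma 3.** *Let $K_i$ have type $\langle p_i\mid X_i\rangle$.*

*(a) The ring is accepted if and only if $p_i\in X_{i+1}$ for all $i$. For $s=2$, two queries decide this.*

*(b) Suppose that $p_i\in X_{i+1}$ for all $i<s$. Then one query decides whether $p_s\in X_1$. If it is so, cutting the closing edge gives a probe of type $\langle p_s\mid X_1\rangle$.*

*Proof.* The criterion in (a) is Lemma 2. A component that contains no joined edge lies inside a probe and has a run. For $s=2$, at most two components remain to be queried.

In (b), Lemma 2 shows that the ring with its closing edge cut has a run. Its runs give $p_s$ to the exit and exactly the states of $X_1$ to the entry. So only the component of the closing edge has to be queried, and the type is as stated. ∎

The next lemma moves probes backwards through a vertex.

**Lemma 4.** *Let $v$ be a vertex of $S$ with label $f$, input edges $x_1,\dots,x_k$ and output edges $y_1,\dots,y_l$. Suppose that we have*

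- *for each $i$, an input probe of type $\langle p_i\mid W_i\rangle$ with $\rho(x_i)\in W_i$;*
- *for each $j$, an output probe of type $\langle \rho(y_j)\mid Z_j\rangle$.*

*Say that a tuple of states* fits *if it is the input tuple of an $f$-rule whose output tuple lies in $Z_1\times\dots\times Z_l$. If $(p_1,\dots,p_k)$ fits, then for each $i$ we can build, without queries, a probe of type*
$$\big\langle\, p_i \;\big|\; \{q : (p_1,\dots,p_{i-1},q,p_{i+1},\dots,p_k)\text{ fits}\}\,\big\rangle .$$
*Its size is at most $n$ plus the sizes of the given probes.*

*Proof.* Let $S-v$ be the open graph obtained by deleting $v$ and keeping its edges. The $x_i$ become exits and the $y_j$ become entries. Let $P$ be the disjoint union of $S-v$ and a single vertex $u$ labelled $f$.

Insert the $i$-th input probe between $x_i$ and the $i$-th input of $u$. Insert the $j$-th output probe between the $j$-th output of $u$ and $y_j$. By Lemma 2 the result is non-circular, and it is accepted: use $\rho$ on $S-v$ and the fitting rule at $u$.

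Now cut the edge that enters the $i$-th input of $u$. This undoes one join, and Lemma 2 gives the type. ∎

For an edge $x$ of $S$, let $B_x$ be the probe obtained by cutting $x$ in $S$. Suppose that $x$ is the $i$-th input of $v$. Apply Lemma 4 at position $i$, using the probe $B_z$ for each edge $z$ at $v$. We call the result the *basic probe* $C_x$. It has size $O(dn)$ and a type $\langle\rho(x)\mid Y_x\rangle$. In the notation of Lemma 4,

$$q\in Y_x\ \Longrightarrow\ f(\rho(x_1),\dots,\rho(x_{i-1}),q,\rho(x_{i+1}),\dots,\rho(x_k))\text{ is the left side of a rule.}\tag{1}$$

### 3.3 Observation table

Two edges $x,y$ of $S$ are *exchangeable* if $\rho(x)\in Y_y$ and $\rho(y)\in Y_x$. By Lemma 3(a), two queries decide this. The relation is symmetric but need not be transitive. We call its connected components *blocks*.

A *column* is a probe $K$ together with an edge $z$ of $S$, its *anchor*, such that $K$ has a type $\langle\rho(z)\mid Z\rangle$. An *observation table* $T$ has one row for each edge of $S$. Its columns include every $C_z$, with anchor $z$. Its cells are
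$$T(x,K)=\begin{cases}\text{blank}&\text{if $x$ is not in the block of the anchor of $K$,}\\ 1&\text{if $x$ is in that block and }\rho(x)\in Z,\\ 0&\text{otherwise.}\end{cases}$$
We write $row(x)$ for the sequence of cells of $x$, blanks included.

**Lemma 5.**

*(a) Once exchangeability is known, a non-blank cell $T(x,K)$ costs one query. If its value is 1, we also obtain a probe $K^x$ of type $\langle\rho(x)\mid Z\rangle$, whose size exceeds that of $K$ by $O(dn^2)$.*

*(b) If $\rho(x)=\rho(y)$, then $row(x)=row(y)$.*

*(c) If $row(x)=row(y)$, then $x$ and $y$ are exchangeable.*

*Proof.* (a) Choose a path $z=z_0,z_1,\dots,z_s=x$ of exchangeable edges that starts at the anchor, with $s<n$. Apply Lemma 3(b) to the ring $K,C_{z_1},\dots,C_{z_s}$.

(b) Edges with the same state are exchangeable, so they lie in one block. Within a block, a cell depends only on the state of its edge.

(c) We have $T(x,C_x)=1$, hence $T(y,C_x)=1$ and $\rho(y)\in Y_x$. The other condition is symmetric. ∎

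The table defines an automaton $\mathcal A_T$ whose states are the distinct rows. Each vertex of $S$, with label $f$, inputs $x_i$ and outputs $y_j$, contributes the rule
$$f(row(x_1),\dots,row(x_k))\to(row(y_1),\dots,row(y_l)).$$
The table is *consistent* if $\mathcal A_T$ is deterministic.

By Lemma 5(b), the equation $\varphi(\rho(x))=row(x)$ defines a map $\varphi$ from the states occurring in $S$ onto the rows.

**Lemma 6.** *There are at most $m$ distinct rows. If a graph has a run of $\mathcal A$ in which only rules used in $S$ occur, then $\mathcal A_T$ accepts it.*

*Proof.* The map $\varphi$ is onto, and it sends each rule used in $S$ to a rule of $\mathcal A_T$. ∎

### 3.4 Representative sample

The sample is *representative* if the deterministic automaton $\mathcal A$ for $\mathcal L$ can be chosen so that $\rho$ uses all its rules. This is the notion of [5], except that $\mathcal A$ need not be minimal.

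**Lemma 7.** *If the sample is representative and $T$ is consistent, then $\mathcal L_{\mathcal A_T}=\mathcal L$.*

*Proof.* Lemma 6 gives $\mathcal L\subseteq\mathcal L_{\mathcal A_T}$. For the converse, we first lift the rules of $\mathcal A_T$.

*Claim.* Let $f(r_1,\dots,r_k)\to(r_1',\dots,r_l')$ be a rule of $\mathcal A_T$, and let $\varphi(p_i)=r_i$ for all $i$. Then $\mathcal A$ has a rule $f(p_1,\dots,p_k)\to(q_1,\dots,q_l)$ with $\varphi(q_j)=r_j'$ for all $j$.

Some $f$-rule of $\mathcal A$ has inputs with images $r_1,\dots,r_k$. We replace these inputs by $p_1,\dots,p_k$, one at a time. At step $i$, the current rule is used at some vertex of $S$, because the sample is representative. Let $x$ be the $i$-th input of that vertex, and let $y$ be an edge with $\rho(y)=p_i$. Both have the row $r_i$, so $p_i\in Y_x$ by Lemma 5(c). By (1), the replacement gives the left side of another rule.

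The last rule obtained is also used in $S$, so its image is a rule of $\mathcal A_T$. By consistency, that image has the outputs $r'_1,\dots,r'_l$. This proves the claim.

Now let $\lambda$ be a run of $\mathcal A_T$ on a non-circular graph. We define states $\mu(e)$ with $\varphi(\mu(e))=\lambda(e)$ by induction along $\prec$. Let $e$ be the $j$-th output of a vertex $u$ labelled $f$. The inputs $i$ with $(i,j)\in D_f$ already have states. Give the other inputs provisional states whose images agree with $\lambda$. The claim provides a rule for this tuple, and we let $\mu(e)$ be its $j$-th output.

When $\mu$ is defined everywhere, the claim provides a rule for the actual input states of $u$. By determinism, its $j$-th output is the state chosen above, for every $j$. Hence $\mu$ is a run of $\mathcal A$. ∎

## 4 Identification of regular DAG languages

The algorithm RELINK is shown in Fig. 1. A new column is *separating* if it distinguishes two edges whose rows are currently equal.

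```
Input: a finite set E of graphs of the target language
Build the basic probe C_x of every edge x;
Test all pairs of edges for exchangeability and compute the blocks;
Fill the table T whose columns are the basic probes;
while T is not consistent do
    Find a separating column (Lemma 8);
    Add it to T and fill it;
end while;
Return A_T.
```

**Fig. 1.** The learning algorithm RELINK

**Lemma 8.** *If $T$ is not consistent, a separating column can be found with at most $2n$ queries. Its size exceeds that of the largest column by at most $O(dn^2)$.*

*Proof.* There are vertices $v,v'$ with the same label $f$, with inputs $x_i$ and $x_i'$, and an index $j$ such that:

- $row(x_i)=row(x_i')$ for all $i$ in $I=\{i:(i,j)\in D_f\}$;
- the $j$-th outputs $y$ of $v$ and $y'$ of $v'$ have different rows.

We first describe a search that takes any probe $M$ of a type $\langle\rho(y)\mid Z\rangle$. It applies Lemma 4 at $v$, with $M$ on output $j$ and the probe $B_z$ on each other output edge $z$. The input probes are initially the $C_{x_i}$, and the initial tuple $(\rho(x_1),\dots,\rho(x_k))$ fits.

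Consider the indices $i\in I$ in turn. Lemma 4 gives a probe $K$ of type $\langle\rho(x_i)\mid X\rangle$, where $X$ consists of the states that fit in position $i$ of the current tuple. By Lemma 5(c), $\rho(x_i)\in Y_{x_i'}$. One query on the ring $K,C_{x_i'}$ therefore decides whether $\rho(x_i')\in X$.

- If the answer is negative, the search stops. The column $K$ with anchor $x_i$ has 1 for $x_i$ and 0 for $x_i'$, so it is separating.
- If the answer is positive, replace the $i$-th input probe by $C_{x_i'}$. The new tuple fits and $\rho(x_i)\in Y_{x_i'}$, so Lemma 4 still applies.

Suppose that all answers are positive. The final tuple fits, and it agrees on $I$ with the input states of $v'$. By determinism, its rule has $\rho(y')$ as output $j$, so $\rho(y')\in Z$. Thus the search succeeds whenever $\rho(y')\notin Z$.

It remains to choose $M$. If $y$ and $y'$ lie in one block, some column $K_0$ has 1 for one of them and 0 for the other. After interchanging $v$ and $v'$ if necessary, the search succeeds with $M=K_0^{\,y}$.

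If they lie in different blocks, they are not exchangeable, so $\rho(y')\notin Y_y$ or $\rho(y)\notin Y_{y'}$. We run the search with $M=C_y$. If it fails, we interchange $v$ and $v'$ and run it with $M=C_{y'}$, and then it succeeds.

At most $2|I|\le 2n$ queries are made. The size bound follows from Lemmas 4 and 5(a), since $d\le2n$. ∎

**Theorem 1.** *From a representative sample with $n$ edges, RELINK identifies any deterministic regular language in time polynomial in $n$, with at most $5n^2$ membership queries. The automaton it returns is deterministic and has the least possible number of states.*

*Proof.* Each iteration increases the number of distinct rows, so there are at most $n$ iterations. The final table is consistent, and Lemma 7 shows that the output is correct.

The exchangeability tests cost at most $n^2$ queries, and so does the first table. Each iteration costs at most $2n+n$ queries. The total is at most $5n^2$. By Lemmas 5(a) and 8, all columns and all queried graphs have size $O(dn^3)$, so the running time is polynomial.

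The computation depends only on the sample and the answers, and only Lemma 7 uses representativeness. Lemma 6 therefore holds for every deterministic automaton for $\mathcal L$, which gives minimality. ∎

Two runs of RELINK are given in Appendix A.

The sample can also be collected from *equivalence queries*, in which the teacher either accepts a proposed automaton or returns a graph on which it is wrong [2]. For this we must exploit a rejected graph, which cannot itself be cut into a probe.

**Lemma 9.** *Let $T$ be a consistent table for any sample $\mathcal E\subseteq\mathcal L$, and let $G\in\mathcal L_{\mathcal A_T}\setminus\mathcal L$. A separating column can be found by membership queries in time polynomial in $n$ and the size of $G$.*

The proof is in Appendix B.

**Theorem 2.** *The language of a deterministic automaton with $m$ states and $r$ rules can be learned, without an initial sample, from membership queries and at most $r+m+1$ equivalence queries. All hypotheses are deterministic. The time is polynomial in $m$, $r$ and the size of the largest counterexample.*

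*Proof.* Start with the empty sample. Repeatedly make the table consistent by Lemma 8 and propose $\mathcal A_T$. After a negative counterexample, add the column of Lemma 9. After a positive one, add the graph to the sample, add the new basic probes, recompute the blocks and refill the table, keeping the old columns.

Enlarging the sample never merges two rows. Indeed, the sets $Y_x$ of the old edges do not change, so blocks can only grow and non-blank cells keep their values. Two old edges from different blocks remain non-exchangeable, so their rows still differ by Lemma 5(c).

Hence at most $m$ separating columns are added in all, and there are at most $m$ negative counterexamples. By Lemma 6, each positive counterexample uses a rule not yet used in the sample, so there are at most $r$ of them. The sample thus has polynomial size, and by Lemmas 8 and 9 so do the columns. ∎

## 5 Lower bounds

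In this section all sets $D_f$ are full. The learner may be randomized, may use unlimited time, and may describe its answer in any way. It must succeed with probability at least $1/2$ on every target, and we count queries in the worst case. The proofs are in Appendix B.

For words and automata with $O(\log n)$ states, Angluin's algorithm needs only $O(n\log n)$ queries. With links, comparing all pairs of edges cannot be avoided.

**Theorem 3.** *Over a fixed alphabet and for infinitely many $n$, at least $n^2/128-1$ membership queries are needed to learn deterministic DAG automata with $O(\log n)$ rules from a representative sample with $n$ edges.*

**Theorem 4.** *In each of the following settings, over a fixed alphabet and for infinitely many $n$, learning deterministic automata from a sample with $n$ edges needs $2^{\Omega(n)}$ membership queries.*

*(a) The sample uses every state, but not necessarily every rule.*

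*(b) The sample uses every rule, but languages and queries are restricted to DAGs with one root, that is, one vertex without inputs.*

*(c) The sample uses every rule, but languages and queries range over all connected graphs, circular or not. As before, a graph is accepted if it has a run.*

Part (a) is a second difference from words, where reaching every live state is enough [1].

## 6 Conclusion

A representative sample and membership queries suffice to learn a deterministic automaton on documents with links. The cost is $\Theta(n^2)$ queries in the worst case. Theorem 4 shows that covering the rules, allowing several roots and excluding circular flow all matter.

The circular automata in Theorem 4(c) have two runs on some graphs. We leave open whether polynomial learning is possible for deterministic automata that have at most one run on every graph, circular or not.

## Appendix A - Examples

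The sample of Example 2 is representative. We have $Y_{x_i}=\{p_i,p_{i+1}\}$ and $Y_{x_i'}=\{p_{i-1},p_i\}$. The exchangeable pairs among these six edges form the hexagon $x_0,x_1',x_1,x_2',x_2,x_0'$, which is one block. Its part of the table is as follows.

| | $C_{x_0}$ | $C_{x_0'}$ | $C_{x_1}$ | $C_{x_1'}$ | $C_{x_2}$ | $C_{x_2'}$ |
|---|---|---|---|---|---|---|
| $x_0,\ x_0'$ | 1 | 1 | 0 | 1 | 1 | 0 |
| $x_1,\ x_1'$ | 1 | 0 | 1 | 1 | 0 | 1 |
| $x_2,\ x_2'$ | 0 | 1 | 1 | 0 | 1 | 1 |

The cell $T(x_1,C_{x_0})$ is 1 although $x_0$ and $x_1$ are not exchangeable. The learner obtains it from the ring $C_{x_0},C_{x_1'},C_{x_1}$. For each $i$, the two edges with state $\tau_i$ form a further block. The table is consistent, and RELINK returns the automaton of Example 1.

To see the loop at work, take the rules
$$u\to s,\quad u'\to s',\quad b\to p,\quad g(s)\to p,\quad g(s')\to p',\quad t(p),\quad t(p'),\quad t'(p)$$
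and the three paths $ugt$, $u'gt$ and $bt'$ as the sample. The inputs of the two vertices $g$ have equal rows. Their outputs are distinguished by the basic probe of the edge entering $t'$. Lemma 8 moves this probe backwards through $g$ and obtains a probe of type $\langle s\mid\{s\}\rangle$. The resulting query is the path $u'gt'$. It is rejected, and the new table is consistent.

## Appendix B - Remaining proofs

### Proof of Lemma 9

Compute the run of $\mathcal A_T$ on $G$. For each vertex $u$ of $G$, choose a vertex $v(u)$ of $S$ that contributes the rule used at $u$. If an edge $e$ goes from output $j$ of $u$ to input $i$ of $u'$, let $a(e)$ be the $j$-th output edge of $v(u)$, and let $b(e)$ be the $i$-th input edge of $v(u')$. These two edges of $S$ have the same row, so $\rho(b(e))\in Y_{a(e)}$.

For each $u$, take a copy $S_u$ of $S-v(u)$. For each edge $e$ from $u$ to $u'$, take copies of $C_{a(e)}$ and $C_{b(e)}$. Join the exit of the first to the entry $a(e)$ of $S_u$. Join the exit $b(e)$ of $S_{u'}$ to the entry of the second. For each $e$, the entry of $C_{a(e)}$ and the exit of $C_{b(e)}$ remain free.

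Number the edges of $G$ as $e_1,\dots,e_g$, in an order extending $\prec$. For $0\le t\le g$, obtain a graph $G_t$ by adding $G$ to this construction as follows.

- For $s\le t$, cut $e_s$. Join its exit to $C_{a(e_s)}$, and join $C_{b(e_s)}$ to its entry.
- For $s>t$, leave $e_s$ intact, and join $C_{b(e_s)}$ directly to $C_{a(e_s)}$.

By Lemma 2, $G_t$ is non-circular. The conditions of that lemma at the copies $S_u$ are met by $\rho$, and those at the direct joins always hold. So $G_t$ is accepted if and only if the following statement holds.

$(H_t)$ The graph $G$, cut at $e_1,\dots,e_t$, has a run that gives $\rho(b(e_s))$ to the entry of $e_s$ and a state of $Y_{a(e_s)}$ to its exit, for every $s\le t$.

The statement $(H_g)$ is true, since each $u$ can use the rule of $v(u)$. The statement $(H_0)$ is false, since $G\notin\mathcal L$. By querying the components of the graphs $G_t$, we find $t$ such that $(H_t)$ holds and $(H_{t-1})$ fails.

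Put $a=a(e_t)$ and $b=b(e_t)$. Cut the edge of $G_t$ that enters the head of $e_t$. This gives a probe $K$ of a type $\langle\rho(b)\mid Z\rangle$.

Suppose that $\rho(a)\in Z$. Then $G$, cut at $e_1,\dots,e_t$, has a run that meets the conditions for all $s<t$ and gives $\rho(a)$ to the entry of $e_t$. Let $u$ be the vertex that $e_t$ leaves. Every edge $e\prec e_t$ is among $e_1,\dots,e_{t-1}$, so on these inputs $u$ receives the same states as $v(u)$. By determinism, the exit of $e_t$ also has the state $\rho(a)$. The two halves of $e_t$ can then be rejoined, which proves $(H_{t-1})$, a contradiction.

Hence $K$, with anchor $b$, separates $b$ from $a$. All the graphs involved have size $O(gdn)$. ∎

### A counting lemma

The lower bounds use a standard adversary argument [3].

**Lemma 10.** *Let $N$ target languages $\mathcal L_w$ be presented with the same sample. Suppose that, for some set of graphs $\mathcal L_*$, the symmetric differences $\mathcal L_w\triangle\mathcal L_*$ are non-empty and pairwise disjoint. Then a learner needs at least $N/2-1$ queries.*

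*Proof.* Suppose that it makes at most $q$ queries. Fix its random choices and answer its first $q$ queries according to $\mathcal L_*$. These queries meet at most $q$ of the differences. On every other target the learner sees the same answers and returns the same output, which is correct for at most one of them. Averaging over the targets and the random choices gives $(q+1)/N\ge1/2$. ∎

### Proof of Theorem 3

For $c\in\{0,1\}$, take symbols $r_c$ of rank $(0,1)$ and $t_c$ of rank $(2,0)$. Take also $f$ and $g$ of rank $(1,2)$. Let $h\ge1$, and let $w=(w_0,w_1)$ be a pair of binary words of length $h$. The automaton $\mathcal A_w$ has the rules
$$r_c\to[c,0,1],\qquad f([c,i,\beta])\to([c,i+1,\beta_0],\,[c,i+1,\beta_1])\quad(0\le i<h),$$
$$g([c,h,0])\to(p_c,\tau_c),\qquad g([c,h,1])\to(s,\tau_c),\qquad t_c(p_c,\tau_c),\qquad t_c(s,\tau_c).$$
Here $\beta_z=1$ exactly when $\beta=1$ and the $(i+1)$-th letter of $w_c$ is $z$. The states $[c,0,0]$ are omitted.

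In an accepted DAG, each vertex $g$ is reached by a unique path from a root $r_c$. Call $c$ its *colour*, and call the sequence of outputs taken at the vertices $f$ its *address*. The vertex emits $s$ exactly when its address is $w_c$.

The sample has one DAG for each $c$. It consists of $r_c$, a complete binary tree of $h$ levels of vertices $f$, and a vertex $g$ at each of the $2^h$ ends. Both outputs of each $g$ enter a vertex $t_c$ of its own. This sample has $n=2^{h+3}-2$ edges and is representative for every $\mathcal A_w$.

Let $\mathcal L_*$ consist of the DAGs of $\mathcal L_{\mathcal A_w}$ in which the first output of every $g$ of colour $c$ enters a vertex $t_c$. This set does not depend on $w$.

Consider a DAG in $\mathcal L_{\mathcal A_w}\setminus\mathcal L_*$. The edges with state $\tau_c$ match the vertices $g$ of colour $c$ with the vertices $t_c$. So the number of first outputs going from colour 0 to a vertex $t_1$ equals the number going from colour 1 to a vertex $t_0$, and both numbers are positive. All these edges must carry $s$. Their tails therefore have the addresses $w_0$ and $w_1$, and the DAG determines $w$.

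Such a DAG exists: exchange the heads of the two sample edges with state $s$. Lemma 10 applies with $N=4^h>n^2/64$. ∎

### Proof of Theorem 4

Let $k\ge2$ be even. In each part, the targets are indexed by the $2^k$ words $w\in\{a,b\}^k$ and share a sample of size $\Theta(k)$. It suffices to check the hypothesis of Lemma 10.

**(a)** With indices modulo $k$, take the rules
$$r\to(q_0,\tau_0),\qquad u(q_i,\tau_i)\to(q_{i+1},\tau_{i+1}),\qquad t(q_i,\tau_i),\qquad w_i(q_i)\to q_{i+1},$$
where $w_i$ is the $i$-th letter of $w$. The chain $ru^{k-1}t$, with two parallel edges between consecutive vertices, uses every state. It is the sample. Let $\mathcal L_*$ be the language given by the first three kinds of rules.

In a run, each state is produced as often as it is consumed. The rules for $r$, $u$ and $t$ produce and consume $q_i$ and $\tau_i$ together. Hence the $k$ unary rules are all used equally often, and a DAG in $\mathcal L_w\setminus\mathcal L_*$ uses all of them. Its run does not depend on $w$, because the union of all the target automata is deterministic. So the DAG determines $w$.

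Such a DAG exists. Take the chains $ru^it$ for $0\le i<k$. Redirect the edge entering the first input of $t$ in chain $i$, through a new vertex $w_i$, to the first input of $t$ in chain $i+1$.

**A construction for (b) and (c).** Let $\Gamma=\{a,b,0,1\}$. For $1\le i\le k$, a bit $\beta$ and $x\in\Gamma$, put
$$\delta_i(\beta,x)=\begin{cases}\beta&\text{if }x=w_i,\\ 1&\text{if }x=1,\\ 0&\text{otherwise.}\end{cases}$$
A word of $\Gamma^k$ acts on a bit through $\delta_1,\dots,\delta_k$. The word $w$ acts as the identity, and every other word acts as a constant map.

Let $U$ be the set of the at most 16 words $(\beta x)^{k/2}$ and $(x\beta)^{k/2}$, with $\beta\in\{0,1\}$ and $x\in\Gamma$. It does not contain $w$. For all $\beta$ and $x$, it has two properties:

- for each $i\ge2$, some word of $U$ has $\beta$ in position $i-1$ and $x$ in position $i$;
- some word of $U$ begins with $x$ and ends with $\beta$.

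**(b)** We send each letter to two tracks $c=0,1$, which start from different bits:
$$r\to(s_0,[0,0,0],[0,1,1]),\qquad x(s_{i-1})\to(s_i,\,m_{i,0,x},\,m_{i,1,x}),$$
$$u([i-1,c,\beta],\,m_{i,c,x})\to[i,c,\delta_i(\beta,x)],\qquad t(s_k,[k,0,\beta],[k,1,\beta]).$$
For $i=1$ we keep only the $u$-rules with $\beta=c$.

Consider an accepted DAG with one root. By induction on $i$, it has exactly one edge with state $s_i$. For each $c$, it likewise has exactly one edge with a state $m_{i,c,x}$ and one with a state $[i,c,\beta]$. Its wiring is therefore forced. It is a DAG $G_z$ that depends only on the word $z\in\Gamma^k$ read along the edges $s_i$.

The DAG $G_z$ is accepted exactly when the two tracks end with the same bit, that is, when $z\ne w$. By the two properties of $U$, the sample $\{G_z:z\in U\}$ uses every rule. With $\mathcal L_*=\{G_z:z\in\Gamma^k\}$, the difference is $\{G_w\}$.

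**(c)** Give all symbols of $\Gamma\cup\{\#\}$ the rank $(1,1)$, and take the rules
$$x([i-1,\beta])\to[i,\delta_i(\beta,x)],\qquad \#([k,\beta])\to[0,1-\beta].$$
The connected graphs are directed cycles. Let $\mathcal L_*$ consist of the cycles that spell a sequence of segments $\#z$ with $z\in\Gamma^k$. Only these can have a run.

If some segment differs from $\#w$, one of its vertices has an output that does not depend on the incoming bit. Propagating that output around the cycle gives a run. On the cycle $(\#w)^j$ the bit is negated $j$ times, so there is a run exactly when $j$ is even.

The difference with $\mathcal L_*$ is thus $\{(\#w)^j : j\text{ odd}\}$. By the two properties of $U$, the cycles $\#z$ with $z\in U$ use every rule. ∎
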